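# A SHORT PROOF OF THE ARGYROS–GEORGE CONVERGENCE THEOREM FOR A THREE-STEP SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved a local convergence theorem for a family of three-step solvers in Banach spaces. They assume an invertible derivative at the solution, together with majorant conditions on the first derivative and on a weight operator. We give a shorter proof under the same assumptions, with the same radius, error estimates and uniqueness set. All three substeps are instances of one elementary inequality, and the auxiliary Newton step of the original proof is not needed. The argument also sharpens the bound for the last substep.

**Key words:** *Banach space, three-step method, local convergence, radius of convergence.*

**2010 Mathematical Subject Classification:** *65J15, 49M15, 47J25*

## 1. Introduction

Consider the equation
$$F(x)=0,$$
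where $E_1\neq\{0\}$ and $E_2$ are Banach spaces, $\Omega\subset E_1$ is open and convex, and $F:\Omega\to E_2$ is continuously Fréchet differentiable. A solution $x_*$ is to be approximated by the method
$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-A(V_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2\bigl(3B_n^{-1}-F'(x_n)^{-1}\bigr)F(z_n).
\end{aligned}\tag{1}
$$
Here $B_n=F'(x_n)+F'(y_n)$, $V_n=B_n^{-1}F'(x_n)$, and the weight $A$ maps the space of bounded linear operators on $E_1$ into itself.

The family comes from [1] and has order six for suitable weights and smooth $F$. Argyros and George [2, Theorem 1] obtained a convergence radius, error estimates and a uniqueness set without using higher derivatives. Later papers treat general three-step schemes [3, 6], but we know of no other proof of this particular theorem.

The proof in [2] estimates each substep separately. Its heaviest part is the third substep, where a Newton step from $z_n$ is added and subtracted. One must then invert $F'(z_n)$, estimate the error of that Newton step, and bound $F'(z_n)^{-1}-2B_n^{-1}$. Yet $F'(z_n)$ does not occur in (1).

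We remove all three tasks. Each substep has the form $u\mapsto u-WL^{-1}F(u)$, where $L$ is $F'(x_n)$ or the mean $B_n/2$, and one inequality covers every step of this form. For the third substep it gives a bound that is dominated term by term by the bound in [2]. We invert only the two operators that the method itself inverts.

The tools are classical: the Neumann series and the integral mean value formula [5]. For the first two substeps, our inequality is the splitting used in [2]. A related estimate for Newton-like steps is [4, Lemma 13]. Our identity (11) is a factored form of [2, (17)], which we use directly, without the Newton step. For the two-step Newton method, a later substep is likewise estimated through an already inverted operator and the center condition in [7, Theorem 5.2]. The uniqueness argument is standard; see [8] and [7, Theorem 4.1].

Section 2 contains the theorem and its proof, Section 3 compares the two bounds for the last substep, and Section 4 concludes.

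## 2. Local convergence

We first recall the scalar functions of [2] in shorter notation. Let $\omega_0,\omega,\omega_1,q$ be nonnegative, continuous and nondecreasing. The function $\omega_0$ is defined on $[0,\infty)$, and $\omega_0(s)=1$ is assumed to have a least positive root $r_0$. The functions $\omega,\omega_1$ are defined on $[0,r_0)$, and $q$ on the interval $[0,r_p)$ introduced below. For any such function $v$, write
$$\bar v(s)=\int_0^1v(\tau s)\,d\tau=\int_0^1v((1-\tau)s)\,d\tau,$$
so that $v(0)\leqslant\bar v(s)\leqslant v(s)$. On $[0,r_0)$ put
$$
g_0(s)=\frac{\bar\omega(s)}{1-\omega_0(s)},\qquad
g_1(s)=\frac{\bar\omega(s)+\frac13\bar\omega_1(s)}{1-\omega_0(s)},\qquad
p(s)=\frac{\omega_0(s)+\omega_0(g_1(s)s)}2 .
$$
Let $R_1$ and $r_p$ be the least roots in $(0,r_0)$ of $g_1(s)=1$ and $p(s)=1$, respectively. On $[0,r_p)$ put
$$
g_2(s)=\frac{\bar\omega(s)+q(s)\bar\omega_1(s)}{1-\omega_0(s)},\qquad t=t(s)=g_2(s)s .
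$$
Let $R_2$ and $r_1$ be the least roots in $(0,r_p)$ of $g_2(s)=1$ and $\omega_0(t(s))=1$, respectively. On $[0,r_1)$ put
$$
g_3(s)=\left[g_0(t)+\left(\frac{p(s)+\omega_0(t)}{1-\omega_0(t)}+\frac{2p(s)}{1-\omega_0(s)}\right)\frac{\bar\omega_1(t)}{1-p(s)}\right]g_2(s).\tag{2}
$$
Let $R_3$ be the least root in $(0,r_1)$ of $g_3(s)=1$. As in [2], all these roots are assumed to exist, and
$$R=\min\{R_1,R_2,R_3\}.$$

All the functions above are nonnegative and nondecreasing. Indeed, these properties are preserved by sums, products, compositions, averaging, and the operation $v\mapsto1/(1-v)$ for $v<1$. Hence
$$\omega_0,\ p,\ g_1,\ g_2,\ g_3<1\quad\text{on }[0,R).\tag{3}$$
Our bound for the last substep is given, for $0\leqslant s\leqslant\min\{R_1,R_2\}$, by the nondecreasing function
$$
\gamma(s)=\left[p(s)+\bar\omega_0(t)+\frac{2p(s)\,\bar\omega_1(t)}{1-\omega_0(s)}\right]\frac{g_2(s)}{1-p(s)}.\tag{4}
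$$

Write $U(x,a)$ and $\bar U(x,a)$ for the open and closed balls, $\Omega_0=\Omega\cap U(x_*,r_0)$, and $e_n=\|x_n-x_*\|$. The conditions $(\mathcal A)$ of [2] are as follows.

$(\mathcal A_1)$ $x_*\in\Omega$, $F(x_*)=0$, and $F'(x_*)$ is invertible.

$(\mathcal A_2)$ For $x\in\Omega$,
$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\leqslant\omega_0(\|x-x_*\|).$$

$(\mathcal A_3)$ For $x,y\in\Omega_0$,
$$\|F'(x_*)^{-1}(F'(y)-F'(x))\|\leqslant\omega(\|y-x\|),\qquad \|F'(x_*)^{-1}F'(x)\|\leqslant\omega_1(\|x-x_*\|).$$

$(\mathcal A_4)$ For $x\in\Omega_0\setminus\{x_*\}$ and $y=x-\frac23F'(x)^{-1}F(x)$, whenever both sides are defined,
$$\|I-A((F'(x)+F'(y))^{-1}F'(x))\|\leqslant q(\|x-x_*\|).$$

$(\mathcal A_5)$ The roots above exist, and $\bar U(x_*,R)\subset\Omega$.

$(\mathcal A_6)$ $\bar\omega_0(R_*)<1$ for some $R_*\geqslant R$.

**Theorem 1.** *Assume $(\mathcal A)$ and let $x_0\in U(x_*,R)$. Then the iterates (1) are well defined, stay in $U(x_*,R)$ and converge to $x_*$. For every $n\geqslant0$,*
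$$\|y_n-x_*\|\leqslant g_1(e_n)e_n\leqslant e_n<R,\tag{5}$$
$$\|z_n-x_*\|\leqslant g_2(e_n)e_n\leqslant e_n,\tag{6}$$
$$\|x_{n+1}-x_*\|\leqslant\gamma(e_n)e_n\leqslant g_3(e_n)e_n\leqslant e_n.\tag{7}$$
*Moreover, $x_*$ is the only zero of $F$ in $\Omega_1=\Omega\cap\bar U(x_*,R_*)$.*

This is [2, Theorem 1], with the additional term $\gamma(e_n)e_n$ in (7).

**Proof.** Replacing $F$ by $u\mapsto F'(x_*)^{-1}F(x_*+u)$ preserves $(\mathcal A)$ and $V_n$, and only translates the iterates. So we may assume that $x_*=0$ and $F'(0)=I$.

For $u\in\Omega$ we have $F(u)=M_uu$, where $M_u=\int_0^1F'(\tau u)\,d\tau$. Integrating $(\mathcal A_2)$ and $(\mathcal A_3)$ gives
$$
\|I-M_u\|\leqslant\bar\omega_0(\|u\|),\qquad
\|F'(u)-M_u\|\leqslant\bar\omega(\|u\|),\qquad
\|M_u\|\leqslant\bar\omega_1(\|u\|),\tag{8}
$$
the first on $\Omega$ and the other two on $\Omega_0$.

Let $L,W$ be bounded operators on $E_1$ with $\|I-L\|\leqslant\lambda<1$. By the Neumann series, $L$ is invertible and $\|L^{-1}\|\leqslant1/(1-\lambda)$. The identity
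$$u-WL^{-1}F(u)=L^{-1}(L-M_u)u+(I-W)L^{-1}M_uu$$
therefore yields
$$
\|u-WL^{-1}F(u)\|\leqslant\frac{\|L-M_u\|+\|I-W\|\,\|M_u\|}{1-\lambda}\,\|u\|.\tag{9}
$$

Suppose that $x=x_n$ has norm $s<R$, and write $y=y_n$, $z=z_n$. If $s=0$, all three substeps return $0$. Otherwise we apply (9) three times, using (3) and (8).

*First substep.* Take $u=x$, $L=F'(x)$, $\lambda=\omega_0(s)$ and $W=\frac23I$. This gives $\|y\|\leqslant g_1(s)s\leqslant s$, which is (5). In particular $y\in\Omega$. Put $H=\frac12(F'(x)+F'(y))$. Condition $(\mathcal A_2)$ at $x$ and $y$ gives
$$\|I-H\|\leqslant p(s)<1,\qquad\|F'(y)-F'(x)\|\leqslant2p(s).\tag{10}$$
Thus $B_n=2H$ is invertible and $V_n$ is defined.

*Second substep.* Keep $u,L,\lambda$ and take $W=A(V_n)$. By $(\mathcal A_4)$, we get $\|z\|\leqslant g_2(s)s=t\leqslant s$, which is (6). In particular $z\in\Omega_0$.

*Third substep.* Since $2F'(x)^{-1}H=2I+F'(x)^{-1}(F'(y)-F'(x))$, the operator applied to $F(z)$ in (1) is
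$$
3H^{-1}-2F'(x)^{-1}=WH^{-1},\qquad W=I-F'(x)^{-1}(F'(y)-F'(x)).\tag{11}
$$
Take this $W$, together with $u=z$, $L=H$ and $\lambda=p(s)$. By (8) and (10),
$$
\|H-M_z\|\leqslant p(s)+\bar\omega_0(t),\qquad
\|I-W\|\leqslant\frac{2p(s)}{1-\omega_0(s)},\qquad
\|M_z\|\leqslant\bar\omega_1(t),
$$
so $\|x_{n+1}\|\leqslant\gamma(s)s$. Now compare (4) with (2). The terms containing $2p(s)$ coincide, and $g_0(t)\geqslant0$. Also $\bar\omega_1(t)\geqslant\omega_1(0)\geqslant\|I\|=1$ by $(\mathcal A_3)$, whence
$$p(s)+\bar\omega_0(t)\leqslant\frac{p(s)+\omega_0(t)}{1-\omega_0(t)}\,\bar\omega_1(t).$$
Thus $\gamma(s)\leqslant g_3(s)<1$, and (7) follows.

By induction, all the iterates exist, satisfy (5)–(7), and have $e_n\leqslant e_0$. Since $\gamma$ is nondecreasing, $e_n\leqslant\gamma(e_0)^ne_0\to0$.

Finally, if $u\in\Omega_1$ and $F(u)=0$, then $\|u\|=\|(I-M_u)u\|\leqslant\bar\omega_0(R_*)\|u\|$. By $(\mathcal A_6)$, $u=0$. $\square$

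**Remark 1.**

(a) The function $g_3$ and the roots $r_1,R_3$ serve only to recover the statement of [2]. Assume $(\mathcal A_1)$–$(\mathcal A_4)$ and the existence of $r_0,r_p,R_1,R_2$. Let $0<\rho\leqslant\min\{R_1,R_2\}$ be such that $U(x_*,\rho)\subset\Omega$ and $\gamma<1$ on $[0,\rho)$. The same proof, without the comparison of (4) and (2), gives convergence from every $x_0\in U(x_*,\rho)$, with $e_{n+1}\leqslant\gamma(e_n)e_n$. Under $(\mathcal A)$, the choice $\rho=R$ is always admissible.

(b) Two weights are singled out in [2]. In Case I, $A(V)=I$ and $q=0$. In Case II, $A(V)=2V$, so that $I-A(V)=\frac12H^{-1}(F'(y)-F'(x))$. The bound $\|y-x_*\|\leqslant g_1(s)s$ holds for every $x\in\Omega_0$, so (10) holds whenever $s<r_p$ and $y\in\Omega$. Hence one may take $q=p/(1-p)$.

## 3. Numerical Examples

**Example 3.1.** We use Example 3.2 of [2] to show that $\rho$ can exceed $R$. Let $E_1=E_2=C[0,1]$ with the maximum norm, $\Omega=U(0,1)$, and
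$$F(\varphi)(\xi)=\varphi(\xi)-5\int_0^1\xi\theta\varphi(\theta)^3\,d\theta .$$
Here $x_*=0$, $F'(0)=I$ and $\|F'(\varphi)-F'(\psi)\|\leqslant7.5\|\varphi^2-\psi^2\|$. We may therefore take $\omega_0(s)=7.5s$, $\omega(s)=15s$ and $\omega_1(s)=2$. With $\sigma=7.5s$,
$$g_1=\frac{\sigma+2/3}{1-\sigma},\qquad p=\frac{5\sigma}{6(1-\sigma)},\qquad g_2=\frac{\sigma+2q}{1-\sigma}.$$
Thus $R_1=1/45$, and $\sigma=p=1/6$ at this point. The other values there are listed in Table 1.

| Function | Case I | Case II |
|---|---|---|
| $q$ | $0$ | $1/5$ |
| $g_2$ | $1/5$ | $17/25$ |
| $g_3$ | $0.2982\ldots$ | $1.2550\ldots$ |
| $\gamma$ | $0.236$ | $0.83504$ |

Table 1: values at $s=1/45$.

In Case I, $R=1/45$, and $\gamma$ improves the error bound. In Case II, $g_3(0.020)\approx0.879$ and $g_3(0.021)\approx1.033$, so $0.020<R=R_3<0.021$. Remark 1(a) gives the larger radius $\rho=1/45=0.0222\ldots$

Table 2 of [2] reports $R=1/45$ in Case II as well. However, its entry for $R_3$ is $2/15=r_0$, which lies outside the domain of $g_3$. That radius of convergence thus does not follow from $g_3$, but it does follow from $\gamma$.

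## 4. Conclusions

The last substep of (1) is a weighted Newton-like step for the mean of $F'(x_n)$ and $F'(y_n)$. Once it is read in this way, the error estimates of Argyros and George follow, under their conditions $(\mathcal A)$, from three applications of inequality (9). No Newton step from $z_n$ is required, and $g_3$ can be replaced by the simpler function $\gamma$, which does not exceed it on $[0,R)$.
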